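\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}_K}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\slack}{slack}

\title{An Elementary Proof of the Limit Law\\ for Individual Fairness Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the FaiTH statistic, which Xue, Yurochkin and Sun introduced to audit ML models for individual unfairness. We give a short, self-contained proof of their theorem on its asymptotic distribution. Mixing two explicit transport plans shows that the statistic is the smallest of finitely many sample means, and the theorem then follows from the central limit theorem. The proof invokes no perturbation theory, delta method, duality theorem or theory of polyhedra. It also shows that the limit is the minimum of two jointly Gaussian variables, and it corrects a sign in the published statement.
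\end{abstract}

\section{Introduction}

A machine learning (ML) model is individually fair if it treats similar people similarly \citep{dwork}. An auditor who finds a violation of this principle in a sample needs to know whether chance could explain it. \citet{xue} answer this question with the Fair Transport Hypothesis (FaiTH) statistic: the largest increase in loss that can be produced by moving the audit data within a fixed transport budget. Their main theorem gives the asymptotic distribution of this statistic on a finite sample space, and their confidence intervals and tests rest on it.

The original proof passes through two general results in Banach spaces: a sensitivity theorem for convex programs and a delta method for directionally differentiable maps. In this paper, we prove the theorem directly. The main benefits of the proof are
\begin{enumerate}
\item it is \emph{self-contained}: the only outside results are the central limit theorem and the basic rules for convergence in distribution;
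\item it needs \emph{no regularity conditions}: a zero budget, points of probability zero, prohibited moves and non-unique multipliers require no separate treatment;
\item it is \emph{explicit}: it gives a closed formula for the statistic, and the expansion behind the limit law has no remainder term.
\end{enumerate}
The basis of the proof is that only one constraint, the budget, links the different points of the sample space. Once we put a price on the budget, each point chooses its destination separately. These choices change at finitely many prices, and those prices do not depend on the data.

\subsection{Related work}

There are two established routes to limit laws of this kind. The first proves that the optimal value is Hadamard directionally differentiable and applies the delta method of \citet{shapiro} and \citet{dumbgen}. \citet{sommerfeld} take this route for optimal transport. \citet{xue} take it too, and obtain the derivative from \citet[Proposition 4.27]{bonnans}.

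The second route is linear programming, and it is the simplest one we know of. By strong duality and attainment of the optimum at a vertex, the value of a linear program is an extremum over the finitely many dual vertices; see \citet[Section 3.1]{khandamiryan} for a recent use of this classical fact. The closest work to ours is \citet[Proposition 3.5]{klatt}. They obtain the limit law of the optimal value of a general linear program from strong duality and the theory of bases, without a delta method. To state the limit in terms of all dual optima, they describe the dual optimal set as a convex hull of basic solutions.

We share with this route the standard observation that only the active terms of a finite minimum matter locally. We dispense with its three inputs from linear programming: strong duality, attainment at a vertex, and the description of the optimal set by its vertices. One construction (Lemma \ref{lem:min}) replaces the first two, and one inequality, \eqref{eq:sandwich}, replaces the third. Unlike the result of \citet{klatt}, our argument is specific to programs with a single budget.

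The construction has precedents. The auditor's problem is a linear multiple-choice knapsack problem, and splitting the solution at a critical price is the classical way to solve it \citep{sinha,zemel}. The formula for a worst-case risk as a minimum over one price is the duality of Wasserstein distributionally robust optimization \citep{blanchet,gao,zhang}, which \citet{xue} use for a different purpose. \citet{gao} prove it by constructing worst-case distributions, and our lemma is a finite version of that idea. Our contribution is to show that this construction, carried out on a fixed list of prices, is all the optimization that the limit theorem needs.

\section{The auditor's problem}

The sample space has $K$ points, and $\Delta_K$ is the set of probability vectors on it. The auditor chooses losses $l\in\R_+^K$, transport costs $C\in\R_+^{K\times K}$, a budget $\varepsilon\ge0$, and a matrix $D\in\{0,1\}^{K\times K}$ whose ones mark the prohibited moves. The audit value of $f\in\Delta_K$ is
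\begin{equation}\label{eq:psi}
\psi(f)=\max_{\Pi\in\R_+^{K\times K}}\bigl\{l^\top(\Pi^\top\one-f):\ \langle C,\Pi\rangle\le\varepsilon,\ \langle D,\Pi\rangle=0,\ \Pi\one=f\bigr\}.
\end{equation}
The FaiTH statistic is $\psi(f_n)$, where $f_n$ is the empirical distribution of $n$ IID draws from $f_\star\in\Delta_K$.

\paragraph{Mathematical preliminaries}
Let $J_i=\{j:D_{ij}=0\}$ be the set of permitted destinations of point $i$. As in \citet{xue}, $\psi$ is a real-valued function on $\Delta_K$; that is, \eqref{eq:psi} is feasible for every $f$. Taking $f$ to be a point mass shows that this amounts to
\begin{equation}\label{eq:feasible}
\text{for each $i$ there is $j\in J_i$ with $C_{ij}\le\varepsilon$.}
\end{equation}
In an audit this is automatic, because staying in place is permitted and free.

A \emph{plan} for $f$ is a matrix $\Pi\ge0$ with $\Pi\one=f$ and $\Pi_{ij}=0$ for $j\notin J_i$. Its gain and slack are the linear functions
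\[
\gain(\Pi)=\sum_{i,j}\Pi_{ij}(l_j-l_i),\qquad
\slack(\Pi)=\sum_{i,j}\Pi_{ij}(\varepsilon-C_{ij}).
\]
In these terms, $\psi(f)$ is the largest gain of a plan for $f$ with non-negative slack. Inequalities between vectors or matrices are entrywise. The facts about convergence in distribution that we use are in \citet[Chapter 2]{vaart}.

\section{Asymptotic distribution of the FaiTH statistic}

In this section, we state the theorem, establish the one lemma that it needs, and give the complete proof.

\subsection{Asymptotic distribution}

\begin{theorem}[Asymptotic distribution; \citealp{xue}]\label{thm:main}
Let $f_\star\in\Delta_K$ and $nf_n\sim\operatorname{Multinomial}(n;f_\star)$. Let
\begin{equation}\label{eq:Lambda}
\Lambda=\argmax_{\nu,\mu\le0,\ \lambda\in\R^K}\bigl\{\varepsilon\nu+f_\star^\top\lambda:\ \nu C+\mu D+\lambda\one^\top\le-\one l^\top\bigr\}
\end{equation}
be the set of dual optimal solutions. Then $\Lambda$ is non-empty, and
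\[
\sqrt n\,\{\psi(f_n)-\psi(f_\star)\}\ \stackrel{d}{\to}\ \inf\{(\lambda+l)^\top Z:(\nu,\mu,\lambda)\in\Lambda\},
\]
where $Z\sim\mathcal N(0,\Sigma(f_\star))$ and $\Sigma(f_\star)=\operatorname{diag}(f_\star)-f_\star f_\star^\top$.
\end{theorem}

\begin{remark}[The sign of the multipliers]\label{rem:sign}
\citet{xue} identify $\Lambda$ as the dual optimal set, but their display has $\nu,\mu\ge0$. With the objective and constraints written as in \eqref{eq:Lambda}, the dual program has $\nu\le0$, and $\mu$ may be taken non-positive. The correction is necessary: Appendix \ref{app:three} gives a two-point example in which the printed signs yield the wrong limit.
\end{remark}

\subsection{The statistic is a minimum of sample means}

For a price $t\ge0$, define $g(t)\in\R^K$ by
\[
g_i(t)=\max_{j\in J_i}\{l_j-l_i+t(\varepsilon-C_{ij})\}.
\]
Each $g_i$ is the maximum of at most $K$ lines, so it has at most $K-1$ corners. Let $0=t_0<t_1<\dots<t_N$ consist of $0$ and all positive corners of $g_1,\dots,g_K$, and put $u_k=g(t_k)$. These vectors depend only on $l$, $C$, $D$ and $\varepsilon$.

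\begin{lemma}\label{lem:min}
For every $f\in\Delta_K$,
\[
\psi(f)=\min_{t\ge0}f^\top g(t)=\min_{0\le k\le N}f^\top u_k.
\]
\end{lemma}

\begin{proof}
For every plan $\Pi$ for $f$ and every $t\ge0$,
\begin{equation}\label{eq:weak}
\gain(\Pi)+t\slack(\Pi)=\sum_{i,j}\Pi_{ij}\{l_j-l_i+t(\varepsilon-C_{ij})\}\le f^\top g(t).
\end{equation}
Hence $\psi(f)\le f^\top g(t)$ for all $t\ge0$. It remains to find a plan with non-negative slack whose gain is some $f^\top u_k$.

Let $I_k=[t_k,t_{k+1}]$ for $k<N$, and $I_N=[t_N,\infty)$. On $I_k$, each $g_i$ coincides with the line of a single destination $j\in J_i$. Let $\Pi_k$ be the plan that sends all the mass at each $i$ to that destination. Then \eqref{eq:weak} is an equality for $\Pi_k$ and all $t\in I_k$. On $I_N$ the chosen lines have the largest slopes $\varepsilon-C_{ij}$, so $\slack(\Pi_N)\ge0$ by \eqref{eq:feasible}.

Take the first $k$ with $\slack(\Pi_k)\ge0$. If $k=0$, equality in \eqref{eq:weak} at $t=0$ gives $\gain(\Pi_0)=f^\top u_0$. If $k>0$, then $\slack(\Pi_{k-1})<0$, so some convex combination $\Pi$ of $\Pi_{k-1}$ and $\Pi_k$ has zero slack. Both plans give equality in \eqref{eq:weak} at $t_k$, hence so does $\Pi$, and $\gain(\Pi)=f^\top u_k$.
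\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $A=\{k:f_\star^\top u_k=\psi(f_\star)\}$, which is non-empty by Lemma \ref{lem:min}, and let
\[
H(h)=\min_{k\in A}u_k^\top h,\qquad h\in\R^K.
\]

\paragraph{Step 1: convergence.}
The finitely many strict inequalities $f_\star^\top u_k<f_\star^\top u_{k'}$, for $k\in A$ and $k'\notin A$, persist near $f_\star$. So Lemma \ref{lem:min} gives
\begin{equation}\label{eq:local}
\psi(f)-\psi(f_\star)=H(f-f_\star)\qquad\text{for all $f\in\Delta_K$ close enough to $f_\star$.}
\end{equation}
By the central limit theorem, $Z_n=\sqrt n(f_n-f_\star)\stackrel{d}{\to}Z$, and in particular $f_n\to f_\star$ in probability. Since $H$ is positively homogeneous, $\sqrt n\{\psi(f_n)-\psi(f_\star)\}=H(Z_n)$ with probability tending to one. Since $H$ is continuous,
\begin{equation}\label{eq:limit}
\sqrt n\,\{\psi(f_n)-\psi(f_\star)\}\stackrel{d}{\to}H(Z).
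\end{equation}

\paragraph{Step 2: the limit in terms of $\Lambda$.}
In \eqref{eq:Lambda}, substitute $t=-\nu$ and $u=\varepsilon t\one-(\lambda+l)$. The objective becomes $-f_\star^\top u-f_\star^\top l$. The constraints with $D_{ij}=0$ say that $u\ge g(t)$, and the others hold once $\mu$ is negative enough. By Lemma \ref{lem:min}, the least feasible value of $f_\star^\top u$ is $\psi(f_\star)$. So as $(\nu,\mu,\lambda)$ ranges over $\Lambda$, the vector $u$ ranges over
\[
U=\{u:\ u\ge g(t)\text{ for some }t\ge0,\ \ f_\star^\top u=\psi(f_\star)\}.
\]
This set contains $u_k$ for every $k\in A$, so $\Lambda$ is non-empty.

Let $V$ be the space of vectors whose entries sum to zero and vanish wherever $f_\star$ does. Fix $h\in V$ and $u\in U$. For small $s>0$ we have $f_\star+sh\in\Delta_K$, so \eqref{eq:local} and Lemma \ref{lem:min} give
\begin{equation}\label{eq:sandwich}
sH(h)=\psi(f_\star+sh)-\psi(f_\star)\le(f_\star+sh)^\top u-f_\star^\top u=s\,u^\top h.
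\end{equation}
Equality holds for some $u=u_k$ with $k\in A$. Hence $H(h)=\min_{u\in U}u^\top h$ on $V$.

Finally, $Z\in V$ almost surely, because $\one^\top Z$ and the entries of $Z$ outside the support of $f_\star$ have variance zero. Thus $(\lambda+l)^\top Z=u^\top(-Z)$, and the infimum in the theorem equals $H(-Z)$. As $-Z$ and $Z$ have the same law, \eqref{eq:limit} completes the proof. \hfill$\square$

\section{Consequences for testing whether an ML model is fair}

The proof above also supplies what an auditor needs for inference. The two corollaries in this section are proved in Appendix \ref{app:four}. The first shows that two vectors describe the limit, however large $K$ is.

\begin{corollary}[Form of the limit]\label{cor:two}
Let $a=\min A$ and $b=\max A$. The limit in Theorem \ref{thm:main} has the law of $\min\{u_a^\top Z,\,u_b^\top Z\}$. Its mean is $-\sigma/\sqrt{2\pi}$, where $\sigma$ is the standard deviation of $(u_a-u_b)^\top Z$. It is a centered Gaussian variable, possibly degenerate, if and only if $\sigma=0$.
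\end{corollary}

The second is the consistency of the $m$-out-of-$n$ bootstrap, which \citet{xue} use to calibrate their test. It follows from the same identity \eqref{eq:local}. For laws $P$ and $Q$ on $\R$, let $d_{\mathrm{BL}}(P,Q)$ be the supremum of $|\int\phi\,dP-\int\phi\,dQ|$ over $1$-Lipschitz functions $\phi$ bounded by $1$.

\begin{corollary}[Consistency of the bootstrap; \citealp{xue}]\label{cor:boot}
Given $f_n$, let $mf_{n,m}^*\sim\operatorname{Multinomial}(m;f_n)$, where $m\to\infty$ and $m/n\to0$. Then the $d_{\mathrm{BL}}$ distance between the conditional law of $\sqrt m\{\psi(f^*_{n,m})-\psi(f_n)\}$ and the law of $\sqrt n\{\psi(f_n)-\psi(f_\star)\}$ tends to zero in probability.
\end{corollary}

Some audits need no approximation. In the COMPAS study of \citet{xue}, every permitted move is free, staying in place is permitted, and the loss is the 0--1 loss. Then no $g_i$ has a corner, and Lemma \ref{lem:min} gives $\psi(f)=f^\top u_0$ with $u_0\in\{0,1\}^K$. For a fixed model and IID audit data, it follows that $n\psi(f_n)\sim\operatorname{Binomial}(n,\psi(f_\star))$. An exact binomial test of $\psi(f_\star)\le\delta$ is therefore available at every sample size.

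\section{Summary and discussion}

We proved the limit theorem for the FaiTH statistic by writing the statistic as a minimum of at most $K(K-1)+1$ explicit sample means. The sampling model enters the proof only through $Z_n\stackrel{d}{\to}Z$ and the support and symmetry of $Z$. In particular, if any estimator $\hat f_n\in\Delta_K$ satisfies $r_n(\hat f_n-f_\star)\stackrel{d}{\to}G$ with $r_n\to\infty$, then Step 1 gives $r_n\{\psi(\hat f_n)-\psi(f_\star)\}\stackrel{d}{\to}H(G)$. The argument does rely on a finite sample space, as the theorem does. For audits with continuous features, see \citet{maity}, who use a different statistic.

\appendix

\section{Proofs}

The proof of Theorem \ref{thm:main} uses nothing from this appendix.

\subsection{Proof of the remark in Section 3}\label{app:three}

We give the example promised in Remark \ref{rem:sign}. Take
\[
K=2,\quad l=(0,1)^\top,\quad C=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad D=0,\quad\varepsilon=\tfrac14,\quad f_\star=(\tfrac12,\tfrac12)^\top.
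\]
The auditor moves as much mass as possible from the first point to the second, so $\psi(f)=\min\{f^{(1)},\frac14\}$. This is constant near $f_\star$, so $\sqrt n\{\psi(f_n)-\psi(f_\star)\}\to0$ in probability.

The constraints in \eqref{eq:Lambda} are $\lambda_1\le\min\{0,-1-\nu\}$ and $\lambda_2\le\min\{-\nu,-1\}$. If we require $\nu\ge0$, the objective $\nu/4+(\lambda_1+\lambda_2)/2$ is at most $-1-\nu/4$. Its maximum is $-1$, attained exactly when $\nu=0$ and $\lambda=(-1,-1)^\top$. The limit would then be $(\lambda+l)^\top Z=-Z^{(1)}\sim\mathcal N(0,\frac14)$, which is wrong. If we require $\nu\le0$, the maximum is attained exactly when $\nu=-1$ and $\lambda=(0,-1)^\top$. Then $\lambda+l=0$, which gives the correct limit. \hfill$\square$

\subsection{Proofs of the corollaries in Section 4}\label{app:four}

\begin{proof}[Proof of Corollary \ref{cor:two}]
For $k\in A$, write $t_k=\theta t_a+(1-\theta)t_b$ with $\theta\in[0,1]$. The vector $r=\theta u_a+(1-\theta)u_b-u_k$ is non-negative because each $g_i$ is convex, and $f_\star^\top r=0$ because $a,b,k\in A$. So $r$ vanishes on the support of $f_\star$, and $r^\top h=0$ for $h\in V$. Hence $u_k^\top h$ lies between $u_a^\top h$ and $u_b^\top h$, and almost surely
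\[
H(Z)=\min\{u_a^\top Z,u_b^\top Z\}=\tfrac12(u_a+u_b)^\top Z-\tfrac12\bigl|(u_a-u_b)^\top Z\bigr|.
\]
The mean of the right side is $-\frac12\sigma\sqrt{2/\pi}=-\sigma/\sqrt{2\pi}$. If $\sigma>0$, the limit is not centered. If $\sigma=0$, it equals $u_a^\top Z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boot}]
Put
\[
T_n^*=\sqrt m\{\psi(f_{n,m}^*)-\psi(f_n)\},\qquad Z_n^*=\sqrt m(f^*_{n,m}-f_n),\qquad W_n=\sqrt m(f_n-f_\star).
\]
We have $\mathbb E\|Z_n^*\|_2^2\le1$ and $\mathbb E\|W_n\|_2^2\le m/n\to0$. So \eqref{eq:local} applies to both $f_n$ and $f_{n,m}^*$ with probability tending to one, and on that event
\[
T_n^*=H(Z_n^*+W_n)-H(W_n).
\]
Since $H$ is Lipschitz and $H(0)=0$, it follows that $T_n^*-H(Z_n^*)\to0$ in probability. The $d_{\mathrm{BL}}$ distance between the conditional laws of $T_n^*$ and $H(Z_n^*)$ is at most $\mathbb E[\min\{2,|T_n^*-H(Z_n^*)|\}\mid f_n]$, which tends to zero in mean.

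Almost surely $f_n\to f_\star$. Along any such sequence, $Z_n^*$ is conditionally a normalized sum of $m$ IID centered, uniformly bounded vectors with covariance $\Sigma(f_n)\to\Sigma(f_\star)$. By the Lindeberg--Feller theorem and continuity of $H$, the conditional law of $H(Z_n^*)$ converges to the law of $H(Z)$. Since $d_{\mathrm{BL}}$ metrizes convergence in distribution, \eqref{eq:limit} and the triangle inequality finish the proof.
\end{proof}

\end{document}
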